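\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zA}{\overline{\mathbf{z}}_A}
\newcommand{\zB}{\overline{\mathbf{z}}_B}
\newcommand{\aA}{\overline{a}_A}
\newcommand{\bB}{\overline{b}_B}
\newcommand{\D}{\widehat{D}}
\newcommand{\N}{\widehat{N}}
\newcommand{\ate}{\widehat{ATE}}
\newcommand{\bias}{\widehat{Bias}}
\DeclareMathOperator{\cov}{cov}

\title{A Short Proof of the Exact Bias Corrections\\ for Regression Adjustment in Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Middleton and Aronow \cite{CMA21} found closed-form corrections of order $O_p(n^{-1})$ that make the noninteracted and interacted regression estimators exactly unbiased under complete randomization. Their proof rests on third-moment formulas for sampling without replacement. We prove the same theorems, for the same estimators, without those formulas. We condition on two subjects from one arm and use a difference of squares. The argument also identifies a misprinted constant and shows that the corrections can be shortened.
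\end{abstract}

\section{Introduction}

Treatment effects in randomized trials are often estimated by regressing the outcome on treatment and baseline covariates. Freedman \cite{Fre08a,Fre08b} objected that, when assignment is the only source of randomness, this can lose precision, give invalid standard errors, and introduce bias. Lin \cite{Lin13} answered the first two objections. Chang, Middleton and Aronow \cite[Theorems 4.1 and 4.2]{CMA21} answered the third by giving exactly unbiased, $O_p(n^{-1})$ estimators of the bias.

Their proof splits off an observable part of the estimation error and decomposes the rest. It then needs three formulas for sampling without replacement:
\begin{enumerate}
\item the covariance of two sample means, quoted from \cite{Fre08b};
\item the expected product of three sample means, within an arm and across arms (their Lemma A.1);
\item the expected third central moment of a sample (their Lemma A.2).
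\end{enumerate}
The last two are the bulk of the work. They are obtained by expanding multiple sums and sorting the terms according to which indices coincide.

Later work has studied other estimators. The closest short argument known to us is that of Chiang, Matsushita and Otsu \cite[Section 3.3]{CMO23}, who avoid third moments by leaving the outcomes uncentered. They treat only the interacted regression, and their unbiased estimator is not that of \cite{CMA21}. In particular, it can change when a constant is added to every outcome (see \cite[Section 3]{LYW23}). Leverage-based corrections for many covariates are developed in \cite{LD21,LYW23,ZWLZ24}, and unbiased leave-one-out estimators in \cite{WGB18,AGJJ25}.

This paper contributes a proof of the original theorems that uses none of the three formulas for unbiasedness. A sample covariance is an average over pairs of subjects. Given that a pair $u,v$ lies in one arm, the expected covariate imbalance is a multiple of $\z_u+\z_v$. Multiplying this by $\z_u-\z_v$ gives a difference of squares, which is a difference of leverages. This one step shows that the three statistics in the problem have proportional means, so none of those means has to be evaluated. It serves both arms and both regressions.

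The ingredients have earlier sources. Splitting off the observable part is the idea of \cite{CMA21}, and our order bound is the same routine argument as theirs. The pairwise form of a covariance is the classical $U$-statistic representation \cite{Hoe48}. Conditioning on part of a sample to obtain unbiased regression estimators goes back to Mickey \cite{Mic59}; see \cite[Section 5.3]{AGJJ25} for leave-two-out constructions in experiments, including that of Spiess. We claim only the shorter derivation and the observations in Remark \ref{rem:short} and Section 5.\footnote{All references to \cite{CMA21} are to the arXiv text of October 2021. We have not consulted the text of the 2024 journal version. According to \cite{LYW23}, it also allows a growing number of covariates, for a slightly modified estimator.}

Section 2 fixes the model. Section 3 isolates the terms that cause bias, and Section 4 states the corrections. Section 5 works through an example, which shows that one constant is misprinted in \cite{CMA21}. The proofs are in the appendix.

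\section{Setting, Assumptions and Notation}

Subject $i=1,\dots,n$ has fixed potential outcomes $a_i,b_i$ and a fixed covariate vector $\z_i\in\mathbb{R}^K$, with $K$ independent of $n$. The treated group $[A]$ is a uniformly random subset of size $n_A$. Its complement $[B]$ has size $n_B$. We observe all the $\z_i$, the $a_i$ in $[A]$, and the $b_i$ in $[B]$. Put $p_A=n_A/n$ and $p_B=n_B/n$. We take $n_A,n_B\ge3$, without which the constants of \cite{CMA21} are undefined.

Write $\overline{x}$, $\overline{x}_A$ and $\overline{x}_B$ for the averages of a variable over all subjects, over $[A]$ and over $[B]$. The target is $ATE=\overline a-\overline b$. Since $\E[\overline x_A]=\E[\overline x_B]=\overline x$, the difference $\aA-\bB$ is unbiased for it.

\begin{assumption}[Fourth moments]
The averages $\overline{a^4}$, $\overline{b^4}$ and $\overline{\|\z\|^4}$ are bounded in $n$.
\end{assumption}
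\begin{assumption}[Second moments]
The matrix $D=\overline{\z\z'}$ has an invertible limit.
\end{assumption}
\begin{assumption}[Group sizes]
The fraction $p_A$ has a limit in $(0,1)$.
\end{assumption}
\begin{assumption}[Centering]
$\overline{\z}=0$, or equivalently $n_A\zA+n_B\zB=0$.
\end{assumption}
\noindent These conditions are implied by those of \cite{CMA21}. Unbiasedness will use only Assumption 4.

Let $\cov_A(x,y)=\overline{xy}_A-\overline{x}_A\overline{y}_A$, and define
\[
h_i=\z_i'D^{-1}\z_i,\qquad \D_A=\cov_A(\z,\z'),\qquad \N_A=\cov_A(\z,a).
\]
Every definition and statement for arm $A$ has a counterpart for arm $B$, obtained by exchanging $(A,a)$ with $(B,b)$. The pooled quantities are $\D=p_A\D_A+p_B\D_B$ and $\N=p_A\N_A+p_B\N_B$. As in \cite{CMA21}, a fixed choice of generalized inverse is used for any singular matrix.\footnote{The proof of unbiasedness uses no property of the inverses of $\D,\D_A,\D_B$. Of $D^{-1}$ it uses only that $\z_i'D^{-1}\z_j$ is nonrandom and symmetric in $i,j$. This holds for any generalized inverse, since we can write $\z_i=Dw_i$, and then $\z_i'D^{-1}\z_j=w_i'Dw_j$.}

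\section{Bias Characterization}

Both regressions fit one intercept per arm and estimate the $ATE$ by the difference of the intercepts. The noninteracted regression has the common slope $\D^{-1}\N$, and the interacted one has a slope for each arm. Thus
\begin{align*}
\ate_{NI}&=\aA-\bB+(\zB-\zA)'\D^{-1}\N,\\
\ate_{I}&=\aA-\bB+\zB'\D_B^{-1}\N_B-\zA'\D_A^{-1}\N_A.
\end{align*}
Following \cite{CMA21}, we collect the random inverses in the observable terms
\begin{align*}
V_{NI}&=(\zB-\zA)'(\D^{-1}-D^{-1})\N,\\
V_I&=\zB'(\D_B^{-1}-D^{-1})\N_B-\zA'(\D_A^{-1}-D^{-1})\N_A.
\end{align*}
Put $G_A=\zA'D^{-1}\N_A$. Centering gives $\zB-\zA=\zB/p_A=-\zA/p_B$, and so
\begin{align}
\ate_{NI}&=\aA-\bB+V_{NI}+\frac{n_B}{n_A}G_B-\frac{n_A}{n_B}G_A,\label{eq:NI}\\
\ate_{I}&=\aA-\bB+V_I+G_B-G_A.\label{eq:I}
\end{align}
The corrections estimate $\E[G_A]$ by combining two other statistics:
\[
H_A=\cov_A(h,a),\qquad
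M_A=\frac1{n_A}\sum_{i\in[A]}(\z_i-\zA)'D^{-1}(\z_i-\zA)(a_i-\aA).
\]
All we need to know is that the three means stand in fixed proportions.

\begin{theorem}\label{thm:key}
There is a number $t_A$ such that
\[
\E[G_A]=n_B\,t_A,\qquad \E[H_A]=n_A(n-2)\,t_A,\qquad \E[M_A]=n(n_A-2)\,t_A.
\]
\end{theorem}

\section{Bias Corrections}

The next two theorems are the main results of \cite{CMA21}, with the same numbering. Their constants are
\begin{equation}\label{eq:C}
C_{A,I}=\frac{n_B(n_B-n_A)}{n^2(n_A-1)(n_A-2)},\qquad C_{A,NI}=\frac{n_A}{n_B}\,C_{A,I},
\end{equation}
together with the counterparts $C_{B,I}$ and $C_{B,NI}$. Appendix A.1 matches these with the longer expressions in \cite{CMA21}. The noninteracted regression comes first.

\begin{theorem}\label{thm:NI}
The statistic
\[
\bias_{NI}=V_{NI}+\frac{n_B}{n(n_B-1)}H_B-\frac{n_A}{n(n_A-1)}H_A+C_{A,NI}M_A-C_{B,NI}M_B
\]
has expectation $\E[\ate_{NI}]-ATE$, and it is $O_p(n^{-1})$.
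\end{theorem}

\begin{theorem}\label{thm:I}
The statistic
\[
\bias_{I}=V_{I}+\frac{n_A}{n(n_B-1)}H_B-\frac{n_B}{n(n_A-1)}H_A+C_{A,I}M_A-C_{B,I}M_B
\]
has expectation $\E[\ate_{I}]-ATE$, and it is $O_p(n^{-1})$.
\end{theorem}

Since $\sqrt n\,O_p(n^{-1})=o_p(1)$, the following is immediate.

\begin{corollary}
The estimators $\ate_{NI}-\bias_{NI}$ and $\ate_I-\bias_I$ are exactly unbiased for the $ATE$. After centering at the $ATE$ and scaling by $\sqrt n$, each has the same limiting distribution as its uncorrected version.
\end{corollary}

\begin{remark}\label{rem:short}
The third-moment terms $M_A$ and $M_B$ can be dispensed with. By \eqref{eq:NI}, \eqref{eq:I} and Theorem \ref{thm:key}, the statistics
\[
V_{NI}+\frac{H_B-H_A}{n-2}
\qquad\text{and}\qquad
V_I+\frac1{n-2}\Big(\frac{n_A}{n_B}H_B-\frac{n_B}{n_A}H_A\Big)
\]
are also exactly unbiased for the two biases. The bounds in Appendix A.3 show that they are $O_p(n^{-1})$. Subtracting the second from $\ate_I$ gives the approximately unbiased estimator of \cite[equation (7)]{LYW23}, up to factors $1+O(n^{-1})$ in its coefficients.
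\end{remark}

\section{Numerical Illustration}

This example is not needed for the proofs. Let $n_A=3$, $n_B=4$ and $K=1$, with
\[
z=(1,-1,0,0,0,0,0),\qquad a=0,\qquad b=(1,1,0,0,0,0,0).
\]
Then $D=2/7$, and every assignment has $\D>0$ and $G_A=H_A=M_A=0$. The $35$ assignments fall into three classes.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Members of $\{1,2\}$ in $[B]$ & Assignments & $G_B$ & $H_B$ & $M_B$\\
\midrule
None & 5 & $0$ & $0$ & $0$\\
One & 20 & $21/128$ & $21/32$ & $21/64$\\
Both & 10 & $0$ & $7/8$ & $7/8$\\
\midrule
Expectation & & $3/32$ & $20/32$ & $14/32$\\
\bottomrule
\end{tabular}
\end{center}
The last row agrees with Theorem \ref{thm:key}, with $t_B=1/32$. By \eqref{eq:NI}, the corrected noninteracted estimator has bias
\[
\frac43\E[G_B]-\frac4{21}\E[H_B]+C_{B,NI}\,\E[M_B]=\frac1{168}+\frac7{16}\,C_{B,NI}.
\]
This vanishes only for $C_{B,NI}=-2/147$, the value given by \eqref{eq:C}. The expression printed in \cite{CMA21} equals $-27/392$, so it has to be amended for Theorem \ref{thm:NI} to hold.

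\appendix
\section{Proofs}

\subsection{Constants}

This subsection only translates notation, and the proofs do not depend on it. The constants in \cite{CMA21} are built from two factors, which simplify to
\[
N_{AAA}=\frac{n_B(n_B-n_A)}{n_A^2(n-1)(n-2)},\qquad
N_{Adj,A}=\frac{n_A^2(n-1)(n-2)}{n^2(n_A-1)(n_A-2)}.
\]
Their $C_{A,I}=N_{AAA}N_{Adj,A}$, its counterpart $C_{B,I}$, and their $C_{A,NI}=(n_A/n_B)C_{A,I}$ therefore agree with \eqref{eq:C}. Their proof takes $C_{B,NI}=(n_A/n_B)N_{AAB}N_{Adj,B}$. Here $N_{AAB}$ is the analogue of $N_{AAA}$ with one centered mean taken over $[B]$, so it equals $-(n_A/n_B)N_{AAA}$. This again gives \eqref{eq:C}. Their displayed formula for $C_{B,NI}$, however, omits a factor $2$ from the second term of $N_{AAB}$ and has $N_{Adj,A}$ in place of $N_{Adj,B}$.

\subsection{Theorem \ref{thm:key}}

\begin{proof}
After the assignment, draw two distinct subjects $u,v$ uniformly from $[A]$. For any variable $x$ we have $\sum_{i,j\in[A]}(x_i-x_j)(a_i-a_j)=2n_A^2\cov_A(x,a)$. Hence, with $c=(n_A-1)/(2n_A)$,
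\begin{equation}\label{eq:pair}
\cov_A(x,a)=c\,\E\big[(x_u-x_v)(a_u-a_v)\bigm|[A]\big].
\end{equation}
Given $u$ and $v$, the group $[B]$ is a uniform sample from the other $n-2$ subjects, whose covariates sum to $-(\z_u+\z_v)$. Since $\zA=-(n_B/n_A)\zB$,
\begin{equation}\label{eq:cond}
\E[\zA\mid u,v]=\kappa\,(\z_u+\z_v),\qquad \kappa=\frac{n_B}{n_A(n-2)}.
\end{equation}
Therefore
\begin{align*}
\E[G_A]&=c\,\E\big[\zA'D^{-1}(\z_u-\z_v)(a_u-a_v)\big]&&\text{by \eqref{eq:pair} with $x=\z$}\\
&=\kappa c\,\E\big[(\z_u+\z_v)'D^{-1}(\z_u-\z_v)(a_u-a_v)\big]&&\text{by \eqref{eq:cond}}\\
&=\kappa c\,\E\big[(h_u-h_v)(a_u-a_v)\big]=\kappa\,\E[H_A]&&\text{by \eqref{eq:pair} with $x=h$.}
\end{align*}
This gives the first two claims, with $t_A=\E[G_A]/n_B$. For the third, expand the quadratic form in $M_A$ as $h_i-2\zA'D^{-1}\z_i+\zA'D^{-1}\zA$. The last term contributes nothing, because $a_i-\aA$ sums to zero over $[A]$. So
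\begin{equation}\label{eq:M}
M_A=H_A-2G_A,
\end{equation}
which has mean $\{n_A(n-2)-2n_B\}t_A=n(n_A-2)t_A$.
\end{proof}

\subsection{Theorems \ref{thm:NI} and \ref{thm:I}}

\begin{proof}
Put $R_A=\frac{n_B}{n(n_A-1)}H_A-C_{A,I}M_A$. The two corrections then read
\[
\bias_{NI}=V_{NI}+\frac{n_B}{n_A}R_B-\frac{n_A}{n_B}R_A,\qquad
\bias_I=V_I+R_B-R_A.
\]

\emph{Unbiasedness.} By Theorem \ref{thm:key} and \eqref{eq:C},
\[
\E[R_A]=\frac{n_B\,t_A}{n(n_A-1)}\big\{n_A(n-2)-(n_B-n_A)\big\}=n_B\,t_A=\E[G_A].
\]
Likewise $\E[R_B]=\E[G_B]$. Taking expectations in \eqref{eq:NI} and \eqref{eq:I} proves unbiasedness in both theorems.

\emph{Order.} By Assumptions 1 and 2, the variables $a$ and $h$ and the entries of $\z$ and $\z\z'$ have bounded mean squares. For scalar variables $x,y$,
\[
\E\big[(\overline x_A-\overline x)^2\big]\le\overline{x^2}/n_A,\qquad
\E\,|\cov_A(x,y)|\le\big(\overline{x^2}\;\overline{y^2}\big)^{1/2}.
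\]
The first bound follows from the variance of a sample mean, which is $\frac{n_B}{n_A(n-1)}(\overline{x^2}-\overline x^2)$ \cite[Theorem 2.2]{Coc77}. The second is the Cauchy--Schwarz inequality. By Markov's inequality and Assumption 3,
\[
\zA,\ \D_A-D=O_p(n^{-1/2}),\qquad \N_A,\ H_A=O_p(1).
\]
The same bounds hold in arm $B$, and hence for the pooled $\D-D$ and $\N$. Matrix inversion is defined and Lipschitz near the limit of $D$, so $\D_A^{-1}$, $\D_B^{-1}$ and $\D^{-1}$ all equal $D^{-1}+O_p(n^{-1/2})$. Thus $V_{NI}$ and $V_I$ are $O_p(n^{-1})$. Finally, $M_A=O_p(1)$ by \eqref{eq:M}, and both coefficients in $R_A$ are $O(n^{-1})$. So $R_A$, and likewise $R_B$, is $O_p(n^{-1})$.
\end{proof}

\begin{thebibliography}{ZWLZ24}

\bibitem[AGJJ25]{AGJJ25}
A. Abadie, M. Ghadiri, A. Jadbabaie and M. JafariNodeh.
Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials.
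arXiv:2511.03236, 2025.

\bibitem[CMA21]{CMA21}
H. Chang, J. A. Middleton and P. M. Aronow.
Exact bias correction for linear adjustment of randomized controlled trials.
arXiv:2110.08425, 2021. Journal version: \emph{Econometrica}, 92(5):1503--1519, 2024.

\bibitem[CMO23]{CMO23}
H. D. Chiang, Y. Matsushita and T. Otsu.
Regression adjustment in randomized controlled trials with many covariates.
arXiv:2302.00469, 2023.

\bibitem[Coc77]{Coc77}
W. G. Cochran.
\emph{Sampling Techniques}. Third edition, Wiley, 1977.

\bibitem[Fre08a]{Fre08a}
D. A. Freedman.
On regression adjustments to experimental data.
\emph{Advances in Applied Mathematics}, 40(2):180--193, 2008.

\bibitem[Fre08b]{Fre08b}
D. A. Freedman.
On regression adjustments in experiments with several treatments.
\emph{Annals of Applied Statistics}, 2(1):176--196, 2008.

\bibitem[Hoe48]{Hoe48}
W. Hoeffding.
A class of statistics with asymptotically normal distribution.
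\emph{Annals of Mathematical Statistics}, 19(3):293--325, 1948.

\bibitem[LD21]{LD21}
L. Lei and P. Ding.
Regression adjustment in completely randomized experiments with a diverging number of covariates.
\emph{Biometrika}, 108(4):815--828, 2021.

\bibitem[Lin13]{Lin13}
W. Lin.
Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique.
\emph{Annals of Applied Statistics}, 7(1):295--318, 2013.

\bibitem[LYW23]{LYW23}
X. Lu, F. Yang and Y. Wang.
Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates.
arXiv:2309.02073, 2023.

\bibitem[Mic59]{Mic59}
M. R. Mickey.
Some finite population unbiased ratio and regression estimators.
\emph{Journal of the American Statistical Association}, 54:594--612, 1959.

\bibitem[WGB18]{WGB18}
E. Wu and J. A. Gagnon-Bartsch.
The LOOP estimator: Adjusting for covariates in randomized experiments.
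\emph{Evaluation Review}, 42(4):458--488, 2018.

\bibitem[ZWLZ24]{ZWLZ24}
S. Zhao, X. Wang, L. Liu and X. Zhang.
Covariate adjustment in randomized experiments motivated by higher-order influence functions.
arXiv:2411.08491, 2024.

\end{thebibliography}

\end{document}
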